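\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bbR}{\mathbb{R}}

\title{Dynamic Regret of Discounted Online Newton\\ via Gaussian Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting factors allow online Newton methods, including recursive least squares, to follow a moving target. Yuan and Lamperski bounded the dynamic regret of these methods for every forgetting factor, and deduced the rate $\max\{O(\log T),O(\sqrt{TV})\}$ against comparison sequences of path length $V$. We give a simpler proof of their theorem, for all three of its cases and with the same explicit constants. The proof follows one number: the value at the comparator of a Gaussian density centered at the current iterate. A reflection argument shows that regret makes this number grow, while forgetting caps the height of the density. No trace, determinant, eigenvalue or relative entropy estimates are needed.
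\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks a point $\theta_t$ in a convex set $\cS$, and then sees a loss function $f_t$ and pays $f_t(\theta_t)$. When the data drift, its performance is measured by the \emph{dynamic regret} against a sequence $z_1,\ldots,z_T\in\cS$ of bounded path length:
\begin{equation*}
\cR_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big),
\qquad \sum_{t=2}^T\|z_t-z_{t-1}\|\le V .
\end{equation*}
The case $V=0$ is \emph{static regret}. Convex losses admit dynamic regret $O(\sqrt{T(1+V)})$ \cite{ader}, and for exp-concave losses the online Newton method has static regret $O(\log T)$ \cite{hak}.

Yuan and Lamperski \cite{yl} added a forgetting factor to the online Newton method. Their main result, \cite[Theorem 1]{yl}, bounds its dynamic regret. The proof adapts that of \cite{hak} and has two stages. First, squared distances in the changing norms given by the algorithm's matrices $P_t$ are summed by parts, which leaves the stability sum $\sum_t\nabla f_t(\theta_t)^\top P_t^{-1}\nabla f_t(\theta_t)$. Second, this sum is bounded by a sum of traces, which is telescoped using the spectral inequality $\mathrm{Tr}(A^{-1}(A-B))\le\log(\det A/\det B)$.

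Later work gives related bounds for recursive least squares \cite{wgy} and for the discounted Vovk--Azoury--Warmuth forecaster \cite{jc}. The analysis of the latter was streamlined in \cite{xie} by a reduction from discounted regret, which also leaves a stability sum to be bounded. Other algorithms attain a better rate, of order $1+T^{1/3}V^{2/3}$ up to logarithms \cite{bw,zzs,li}, but these guarantees do not cover the discounted Newton iterates.

The work closest to ours in method views online Newton as exponential weights with Gaussian distributions. This view is due to van Erven and Koolen \cite{metagrad}, and was developed for static regret in \cite{koolen,faces}. The analysis in \cite[Theorem 5]{faces} replaces the comparator by a Gaussian, computes relative entropies and normalizing constants, and arrives at the stability sum again. The ``Gaussian exp-concavity'' inequality \cite[Lemma 10]{metagrad} bounds the normalizing constant directly, and \cite{zzs} combines it with relative entropy estimates to study a fixed-share algorithm. Our inequality \eqref{eq:mass} is a centered version of that lemma.

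We borrow three further ideas. Following the weight of the comparator is classical for finitely many experts \cite{hw}. Reading exponential forgetting as the flattening of a density is standard in system identification \cite{kz}. Combining symmetry with $\cosh v\le e^{v^2/2}$ is familiar from self-normalized martingale inequalities \cite{pena}.

The theorem and its corollaries below belong to \cite{yl}. Our contribution is the proof, which rests on two observations:
\begin{enumerate}
\item The Gaussian is symmetric about the point that is played. Hence the Newton update cannot increase its mass, whatever its covariance and whatever the rank of the update. The stability sum never appears, so the second stage of the earlier proof is not needed.
\item Forgetting, updating and projecting can each be controlled by a \emph{pointwise} inequality between densities. Hence the comparator can remain a point, and no relative entropy is needed.
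\end{enumerate}

\paragraph{Notation.}
We write $\|x\|$ for the Euclidean norm on $\bbR^n$, and $\|x\|_M^2=x^\top Mx$ when $M$ is positive semidefinite. The relation $A\preceq B$ says that $B-A$ is positive semidefinite. For positive definite $P$, the point of $\cS$ nearest to $y$ in the norm $\|\cdot\|_P$ is $\Pi_\cS^P(y)$. All integrals are over $\bbR^n$.

\section{The Discounted Newton Algorithm and Its Regret}

We adopt the assumptions of \cite{yl}. The set $\cS\subset\bbR^n$ is compact and convex, and lies in the ball of radius $D\ge1$ about the origin. Each $f_t$ is differentiable with $\|\nabla f_t\|\le G$ on $\cS$. Each $f_t$ is also $\alpha$-exp-concave for some fixed $\alpha>0$, that is, $e^{-\alpha f_t}$ is concave.

When the algorithm uses Hessians, the losses are twice differentiable and $u$-smooth, meaning that their gradients are $u$-Lipschitz. As in \cite{yl}, exp-concavity and smoothness are then taken in their second-order form:
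\begin{equation}\label{eq:hess}
\alpha\nabla f_t(x)\nabla f_t(x)^\top\preceq\nabla^2f_t(x)\preceq uI,\qquad x\in\cS .
\end{equation}
The left inequality just says that $\nabla^2e^{-\alpha f_t}\preceq0$. In this setting one of the following is also assumed for all $x,z\in\cS$:
\begin{subequations}
\begin{align}
f_t(x)-f_t(z)&\le\nabla f_t(x)^\top(x-z)-\tfrac{\ell}{2}\|x-z\|^2,\label{eq:strong}\\
f_t(x)-f_t(z)&\le\nabla f_t(x)^\top(x-z)-\tfrac12\|x-z\|_{\nabla^2f_t(x)}^2.\label{eq:quad}
\end{align}
\end{subequations}
The first is $\ell$-strong convexity. The second holds with equality for least-squares losses.

\begin{algorithm}[h]
\caption{Discounted Online Newton Step \cite{yl}}\label{alg}
\begin{algorithmic}
\STATE Fix $\epsilon,\eta>0$, $\gamma\in(0,1)$ and $\theta_1\in\cS$. Set $P_0=\epsilon I$.
\FOR{$t=1,\ldots,T$}
\STATE Play $\theta_t$ and receive $\nabla_t=\nabla f_t(\theta_t)$.
\STATE Set $Q_t=\nabla_t\nabla_t^\top$ (quasi-Newton) or $Q_t=\nabla^2f_t(\theta_t)$ (full Newton).
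\STATE Set $P_t=\gamma P_{t-1}+Q_t$, \ $y_t=\theta_t-\frac1\eta P_t^{-1}\nabla_t$, \ and $\theta_{t+1}=\Pi_\cS^{P_t}(y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following is \cite[Theorem 1]{yl}, where it is stated for $\epsilon=1$.

\begin{theorem}\label{thm}
Run Algorithm~\ref{alg} on $\alpha$-exp-concave losses in one of these cases:
\begin{enumerate}
\item The update is quasi-Newton, and $\eta\le\frac12\min\{\frac1{4GD},\alpha\}$.
\item The update is full Newton, the losses are $u$-smooth and satisfy \eqref{eq:strong}, and $\eta\le\ell/u$.
\item The update is full Newton, the losses are $u$-smooth and satisfy \eqref{eq:quad}, and $\eta\le1$.
\end{enumerate}
Then there are constants $a_1,\ldots,a_4>0$, independent of $T$, $\gamma$ and $V$, such that every sequence $z_1,\ldots,z_T\in\cS$ of path length at most $V$ satisfies
\begin{equation*}
\cR_d\le-a_1T\log\gamma-a_2\log(1-\gamma)+\frac{a_3}{1-\gamma}V+a_4 .
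\end{equation*}
\end{theorem}

The proof is in the next section. We first recall the two choices of $\gamma$ made in \cite{yl}, assuming $T\ge2$.

\begin{corollary}
Fix $\beta\in(0,1)$. If $\gamma=1-T^{-\beta}$, then $\cR_d\le O(T^{1-\beta}+\beta\log T+T^\beta V)$.
\end{corollary}

\begin{proof}
Substitute into Theorem~\ref{thm} and use $-\log\gamma\le(1-\gamma)/\gamma\le T^{-\beta}/(1-2^{-\beta})$.
\end{proof}

Thus $\beta$ trades static regret against sensitivity to $V$. If $V$ is known, the two can be balanced. No path in $\cS$ of $T$ points is longer than $2DT$, so we may assume $V\le 2DT$.

\begin{corollary}
Let $W=\max\{V,(\log^2T)/T\}$. If $\gamma=1-\frac12\sqrt{W/(2DT)}$, then
\[
\cR_d\le\max\{O(\log T),O(\sqrt{TV})\}.
\]
\end{corollary}

\begin{proof}
Here $\gamma\ge\frac12$, so $-T\log\gamma\le2T(1-\gamma)=O(\sqrt{TW})$. Also $V/(1-\gamma)=O(\sqrt{TW})$ and $-\log(1-\gamma)=O(\log T)$. Finally, $\sqrt{TW}=\max\{\log T,\sqrt{TV}\}$.
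\end{proof}

\section{From Newton Steps to Gaussian Densities}

In this section we prove Theorem~\ref{thm}. We use two textbook facts, the quadratic bound for exp-concave functions and the fact that projection onto $\cS$ does not increase the distance to any point of $\cS$. Both are proved in the Appendix.

We begin with what the three cases have in common. Let $(c,L)=(1,G^2)$ in Case 1, and $(c,L)=(\alpha,u)$ in Cases 2 and 3. The definition of $Q_t$, together with \eqref{eq:hess} for the full Newton update, gives
\begin{equation}\label{eq:Q}
c\,\nabla_t\nabla_t^\top\preceq Q_t\preceq LI .
\end{equation}
For $x\in\bbR^n$, put $r_t(x)=\nabla_t^\top(\theta_t-x)-\frac\eta2\|x-\theta_t\|_{Q_t}^2$. Then
\begin{equation}\label{eq:r}
f_t(\theta_t)-f_t(z)\le r_t(z),\qquad z\in\cS .
\end{equation}
In Case 1 this is the quadratic bound for exp-concave functions. In Case 2 it follows from \eqref{eq:strong} and $\eta Q_t\preceq\ell I$, and in Case 3 from \eqref{eq:quad} and $\eta\le1$.

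Now set $\lambda=c\eta$. For positive definite $P$, define the probability density
\begin{equation*}
\phi_P(x)=\frac{e^{-\lambda\eta\|x\|_P^2/2}}{Z(P)},
\qquad Z(P)=\int e^{-\lambda\eta\|x\|_P^2/2}\,dx .
\end{equation*}
We never evaluate $Z$. It is enough that $Z$ decreases as $P$ increases and that, by rescaling $x$,
\begin{equation}\label{eq:scale}
Z(sP)=s^{-n/2}Z(P),\qquad s>0 .
\end{equation}
The state of the algorithm at the start of round $t$ is encoded by
\[
p_t(x)=\phi_{P_{t-1}}(x-\theta_t).
\]
The next lemma says that regret against $z$ raises the density at $z$, apart from a fixed price for forgetting.

\begin{lemma}\label{lem}
For every $z\in\cS$,
\begin{equation*}
p_{t+1}(z)\ge\gamma^{n/2}\,e^{\lambda r_t(z)}\,p_t(z).
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Forgetting.} Let $q(x)=\phi_{\gamma P_{t-1}}(x-\theta_t)$. By \eqref{eq:scale} and $\gamma<1$, we have $q\ge\gamma^{n/2}p_t$ everywhere.

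\emph{Newton step.} Since $P_t=\gamma P_{t-1}+Q_t$, the logarithm of $qe^{\lambda r_t}$ is a constant plus
\[
-\tfrac{\lambda\eta}{2}\|x-\theta_t\|_{P_t}^2-\lambda\nabla_t^\top(x-\theta_t).
\]
This quadratic is maximized at the Newton point $y_t$. Therefore
\[
q(x)e^{\lambda r_t(x)}=m\,\phi_{P_t}(x-y_t),\qquad\text{where } m=\int qe^{\lambda r_t}.
\]
To bound $m$, let $v(x)=\lambda\nabla_t^\top(\theta_t-x)$. By \eqref{eq:Q} and $\lambda=c\eta$, we have $\lambda r_t\le v-v^2/2$ on all of $\bbR^n$. The reflection $x\mapsto2\theta_t-x$ preserves $q$ and changes the sign of $v$. Averaging an integrand with its reflection gives
\begin{equation}\label{eq:mass}
m\le\int q\,e^{v-v^2/2}=\int q\,e^{-v^2/2}\cosh v\le\int q=1 .
\end{equation}
Here $\cosh v\le e^{v^2/2}$ holds term by term in the power series, since $(2k)!\ge2^kk!$.

\emph{Projection.} Since $z\in\cS$, we have $\|z-\theta_{t+1}\|_{P_t}\le\|z-y_t\|_{P_t}$. Combining the three steps,
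\[
p_{t+1}(z)\ \ge\ \phi_{P_t}(z-y_t)\ \ge\ q(z)e^{\lambda r_t(z)}\ \ge\ \gamma^{n/2}p_t(z)e^{\lambda r_t(z)}.\qedhere
\]
\end{proof}

It remains to note that forgetting keeps the densities from becoming too tall or too steep.

\begin{proof}[Proof of Theorem~\ref{thm}]
Take logarithms in Lemma~\ref{lem} at $z=z_t$, sum over $t$, and use \eqref{eq:r}:
\begin{equation}\label{eq:sum}
\lambda\cR_d\le-\frac{nT}{2}\log\gamma+\log\frac{p_{T+1}(z_T)}{p_1(z_1)}
+\sum_{t=2}^T\log\frac{p_t(z_{t-1})}{p_t(z_t)} .
\end{equation}
Let $K=\epsilon+L/(1-\gamma)$. By \eqref{eq:Q}, we have $P_t=\gamma^t\epsilon I+\sum_{s=1}^t\gamma^{t-s}Q_s\preceq KI$ for all $t\ge0$. Since $\cS$ has diameter at most $2D$,
\[
p_{T+1}(z_T)\le\frac1{Z(KI)}=\frac{(K/\epsilon)^{n/2}}{Z(\epsilon I)},
\qquad
p_1(z_1)\ge\frac{e^{-2\lambda\eta\epsilon D^2}}{Z(\epsilon I)} .
\]
Moreover, $\nabla\log p_t(x)=-\lambda\eta P_{t-1}(x-\theta_t)$ has norm at most $2\lambda\eta DK$ on the convex set $\cS$. So the last sum in \eqref{eq:sum} is at most $2\lambda\eta DKV$. Dividing by $\lambda$ gives
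\begin{equation}\label{eq:final}
\cR_d\le\frac{n}{2c\eta}\Big(-T\log\gamma+\log\frac K\epsilon\Big)+2\eta DKV+2\eta\epsilon D^2 .
\end{equation}
As $K\le(\epsilon+L)/(1-\gamma)$, the theorem holds with
\[
a_1=a_2=\frac n{2c\eta},\qquad a_3=2\eta D(\epsilon+L),\qquad
a_4=a_1\log\Big(1+\frac L\epsilon\Big)+2\eta\epsilon D^2 .\qedhere
\]
\end{proof}

The bound \eqref{eq:final} coincides with the explicit bound at the end of the proof in \cite{yl}. The two proofs share the curvature bounds, the projection inequality, and the Lipschitz estimate for the moving comparator. They differ in how they account for the Newton step. If $Z$ were evaluated, $\log p_t(z)$ would split into a squared distance and a log-determinant. The earlier proof follows these two quantities separately and needs the stability sum and the trace inequality to connect them. When they are kept together as a probability density, the one-line estimate \eqref{eq:mass} does that work.

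\section{Conclusion}

We have derived the dynamic regret bound for the discounted online Newton algorithm from one pointwise inequality between Gaussian densities. The same argument covers the quasi-Newton and full Newton updates, and it explains each term of the bound. The term $-T\log\gamma$ is the cost of flattening the density in every round, and $-\log(1-\gamma)$ measures how tall the density can become. The term $V/(1-\gamma)$ is the distance traveled by the comparator times the largest slope of the log-density.

\appendix
\section*{Appendix}

For completeness, we give the usual proofs of the two textbook facts (see \cite{hak}). The proof in \cite{yl} uses both of them as well.

\paragraph{Proof of \eqref{eq:r} in Case 1:}
Let $w=2\eta\nabla_t^\top(\theta_t-z)$, so that $|w|\le4\eta GD\le\frac12$. Since $2\eta\le\alpha$, the function $e^{-2\eta f_t}=(e^{-\alpha f_t})^{2\eta/\alpha}$ is concave. Its tangent plane at $\theta_t$ gives $e^{-2\eta f_t(z)}\le e^{-2\eta f_t(\theta_t)}(1+w)$. Hence
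\[
2\eta\big(f_t(\theta_t)-f_t(z)\big)\le\log(1+w)\le w-\frac{w^2}4=2\eta\,r_t(z).
\]
For the second inequality, note that $w-w^2/4-\log(1+w)$ vanishes at $0$, and that its derivative $\frac{w(1-w)}{2(1+w)}$ has the sign of $w$ on $(-1,1)$. \hfill$\square$

\paragraph{Proof of the projection inequality:}
Let $\theta=\Pi_\cS^P(y)$ and $z\in\cS$. The segment from $\theta$ to $z$ lies in $\cS$, so the optimality of $\theta$ gives $(\theta-y)^\top P(z-\theta)\ge0$. Expanding $\|(z-\theta)+(\theta-y)\|_P^2$ now shows that $\|z-y\|_P^2\ge\|z-\theta\|_P^2$. \hfill$\square$

\end{document}
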